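# Duplicated Atoms and Unconditional Linear Convergence of Coordinate Descent for Atomic Norm Denoising

Claude

*Autonomous unpublished manuscript*

***Abstract*—Atomic norm soft thresholding (AST) can be solved by coordinate descent on a set of coefficient–atom tuples. Several tuples may approach the same atom, and this work determines what such duplicates cost for the complex exponential basis. Near a solution, refining a single tuple can remove a fixed fraction of the optimality gap, with exactly one exception: the decomposition is unique and two tuples share a flat peak of the dual certificate. The sharp worst-case local rate is then $k^{-2}$, however flat the peak is. A transferring operation, which shrinks one tuple before refining another, removes the obstruction. With $N$ tuples for $N$ samples and two conic projections per iteration, the resulting solver converges linearly for every input and every initialization. No separation, non-degeneracy, strict complementarity or uniqueness is assumed. The results cover multiple measurement vectors, weighted atoms and colored noise.**

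## I. Introduction

Atomic norm soft thresholding [2] is a standard way to denoise sinusoids whose frequencies lie off any grid. Interior-point solvers reach accuracy $\varepsilon$ in $\mathcal O(\log(1/\varepsilon))$ iterations on every input, but an iteration with the exact Hessian costs $\mathcal O(N^3)$ operations [4]. Solvers that update a list of atoms have much cheaper iterations. Their known linear rates, however, assume a non-degenerate dual certificate, and this assumption fails on an open set of inputs.

A particularly simple solver of the second kind is due to Li and Cabric [1]. It either re-optimizes one tuple globally (*refining*) or adds one (*expanding*). They observe that several tuples may end up on the same atom, and that this does not prevent termination [1, Remark 3]. This work asks whether such duplicates slow the solver down, and whether anything else does. The main results are:

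- Near a solution, a duplicate at a flat peak is the only obstruction to a linear descent inequality for refining (Theorem 1).
- Greedy and random refining always have local rate $\mathcal O(k^{-2})$ (Theorem 2). In a two-sample example, no order of refining and expanding does better (Theorem 4).
- With one additional operation, $N$ tuples suffice for global linear convergence on **every** input (Theorem 3). The number $N$ cannot be lowered.

To the best of the author's knowledge, Theorem 3 is the first linear rate for an atom-by-atom AST solver that makes no assumption on the data.

Section II gives background and related work. Section III analyzes the effect of duplicates, and Section IV presents the solver and its convergence. Section V contains two explicit examples. Section VI discusses limitations, and Section VII concludes.

*Notations:* Frequencies lie on the circle $\mathbb R/2\pi\mathbb Z$. With $z=e^{\mathrm{1j}f}$, let $\mathbf a(f)=(1,z,\dots,z^{N-1})^{\mathrm T}$, where $N\ge2$. The Euclidean norm is $|\cdot|$. The space $\mathbb C^{N\times M}$ has the real inner product $\langle \mathbf X,\mathbf X'\rangle=\operatorname{Re}\operatorname{tr}(\mathbf X^{\mathrm H}\boldsymbol\Phi\mathbf X')$ and induced norm $\|\cdot\|$, for a fixed $\boldsymbol\Phi\succ0$. The positive constants $C,\kappa$ may depend on the data and change from line to line.

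## II. Preliminaries and Related Work

A *tuple* is identified with the matrix $\mathbf V=c\,\mathbf a(f)\mathbf u^{\mathrm H}$, where $c\ge0$, $\mathbf u\in\mathbb C^M$ and $|\mathbf u|=1$. The tuples form a closed cone $\mathcal K$. The cost of a tuple is $\lambda(\mathbf V)=c\,\tau(f)$, where $\tau>0$ and $\tau^2$ is a trigonometric polynomial of degree at most $N-1$. For $\mathcal S=(\mathbf V_1,\dots,\mathbf V_L)\in\mathcal K^L$, the objective is

$$h(\mathcal S)=\frac12\Big\|\mathbf Y-\sum_i\mathbf V_i\Big\|^2+\sum_i\lambda(\mathbf V_i).\tag{1}$$

A *solution* minimizes $h$ over sets of all lengths. The minimum is $h^*$, and the gap is $\Delta(\mathcal S)=h(\mathcal S)-h^*$. The sublevel sets of $h$ in $\mathcal K^L$ are compact.

For $\boldsymbol\Phi=\mathbf I$ and $\tau=1/\zeta$, (1) is the mixed-integer objective of [1] divided by $\zeta$, with $M$ measurement vectors. A non-constant $\tau$ covers the reweighted atoms of [18] used in [1]. A general $\boldsymbol\Phi$ covers colored noise and invertible filters.

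For a matrix $\mathbf R$, let $\mathbf q_{\mathbf R}(f)=\mathbf R^{\mathrm H}\boldsymbol\Phi\mathbf a(f)$, so that $\langle\mathbf R,\mathbf V\rangle=c\operatorname{Re}\mathbf u^{\mathrm H}\mathbf q_{\mathbf R}(f)$. Every $\mathbb C^M$-valued polynomial in $z$ of degree at most $N-1$ has this form. The following is [2, Lemma 1] together with [1, Theorems 1 and 2], for the atoms $\mathbf a(f)\mathbf u^{\mathrm H}/\tau(f)$.

**Lemma 1.** *Solutions exist and have a common sum $\mathbf X^*$. A set with residual $\mathbf R=\mathbf Y-\sum_i\mathbf V_i$ is a solution if and only if $|\mathbf q_{\mathbf R}|\le\tau$ everywhere and $\mathbf q_{\mathbf R}(f_i)=\tau(f_i)\mathbf u_i$ for every nonzero tuple.*

Let $\mathbf R^*=\mathbf Y-\mathbf X^*$, and let $\mathbf q=\mathbf q_{\mathbf R^*}$ be the dual certificate. Put $\sigma=\tau-|\mathbf q|\ge0$. The *slack* of a tuple is $g(\mathbf V)=\lambda(\mathbf V)-\langle\mathbf R^*,\mathbf V\rangle\ge c\,\sigma(f)$. Expanding the square in (1) gives

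$$\Delta(\mathcal S)=\frac12\|\mathbf E\|^2+\sum_i g(\mathbf V_i),\qquad \mathbf E=\sum_i\mathbf V_i-\mathbf X^*.\tag{2}$$

Wherever $\mathbf q(f)\ne0$, define $\mathbf B(f)=\mathbf a(f)\mathbf q(f)^{\mathrm H}/|\mathbf q(f)|$. At such frequencies,

$$g(\mathbf V)=c\,\sigma(f)+\frac{c\,|\mathbf q(f)|}{2}\Big|\mathbf u-\frac{\mathbf q(f)}{|\mathbf q(f)|}\Big|^2.\tag{3}$$

A zero of $\sigma$ is called a *peak*, and it is *flat* if $\sigma''=0$ there. Every nonzero tuple of a solution equals $c\mathbf B(f)$ for some peak $f$. The nonnegative trigonometric polynomial $\tau^2-|\mathbf q|^2$ has degree at most $N-1$. Therefore either $\sigma\equiv0$, or the peaks are zeros of orders $2m_1,2m_2,\dots$ with

$$m_1+m_2+\cdots\le N-1.\tag{4}$$

The decomposition is called *unique* if all solutions give the same measure $\sum_i c_i\delta_{f_i}$.

The conic projection $\Pi(\mathbf Z)$ of [1] is a minimizer of $\frac12\|\mathbf Z-\mathbf V\|^2+\lambda(\mathbf V)$ over $\mathcal K$. It is given by

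$$\Pi(\mathbf Z)=\big(\langle\mathbf Z,\mathbf A\rangle-\lambda(\mathbf A)\big)_+\mathbf A,\tag{5}$$

where $\mathbf A$ maximizes the expression in parentheses over unit-norm elements of $\mathcal K$. Ties are broken by any fixed measurable rule. Two operations are used:

- *Refining* tuple $i$: set $\mathbf V_i\leftarrow\Pi(\mathbf R+\mathbf V_i)$. Refining a zero tuple is the expanding operation of [1].
- *Transferring* a fraction $t\in[0,1]$ from $j$ to $i\ne j$: set $\mathbf V_j\leftarrow(1-t)\mathbf V_j$, refine $i$, and then refine $j$. All three steps are undone if $h$ has increased.

Let $D(\mathcal S)$ be the largest decrease of $h$ obtained by refining one tuple. It is continuous in $\mathcal S$. Let $D_t(\mathcal S)$ be the largest decrease obtained by one transfer with fraction $t$. Clearly $D_0\ge D$.

Without assumptions on the data, conditional gradient methods have rate $\mathcal O(1/k)$ [5], and the recent global rates for particle methods are also sublinear [11]. Faster rates are known for exchange and fully corrective methods [6], [7], sliding Frank–Wolfe [8], particle descent [9], and Newton steps with clustering [10]. These results assume finitely many peaks, none of them flat and each carrying a nonzero coefficient; see, for example, [6, Assumption 6] and [10, Assumption 2].

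Several ideas below come from earlier work. Moving weight between two atoms is the principle of pairwise Frank–Wolfe [12]. A pairwise step has recently been used to remove strict complementarity over the spectrahedron [13]. Nearby spikes are merged by a distance threshold in [10], [14]. Redundant components are known to weaken growth in mixture models [15] and in low-rank factorizations [16]. The root count (4) is classical [3], stability estimates through interpolating polynomials appear in [17], and uniqueness for real Fourier measures is characterized in [19].

## III. Effect of Duplicates on the Descent Steps

This section proceeds in three steps. Lemma 2 provides the stability estimate that replaces non-degeneracy. Lemma 3 shows that the operations cannot stall near a solution. Theorems 1 and 2 then describe refining on its own.

Throughout, $\mathcal S^*$ is a solution. Its nonzero tuples occupy distinct frequencies $\omega_1,\dots,\omega_p$, with total coefficients $C_1,\dots,C_p>0$. Let

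$$\psi(f)=\prod_{k=1}^p\big(1-\cos(f-\omega_k)\big),$$

and write $\mathbf B_k,\mathbf B_k',\mathbf B_k''$ for $\mathbf B$ and its derivatives at $\omega_k$.

**Lemma 2.** *One of the following holds.*

*(i) The decomposition is unique. For every smooth real function $\varphi$ on the circle there is $C_\varphi$ such that, whenever $\Delta(\mathcal S)\le1$,*

$$\Big|\sum_i c_i\varphi(f_i)-\sum_kC_k\varphi(\omega_k)\Big|\le C_\varphi\sqrt{\Delta(\mathcal S)}.\tag{6}$$

*(ii) The decomposition is not unique, $\sigma\equiv0$, and the real span of the $\mathbf B_k$ and $\mathbf B_k'$ contains every $\mathbf B(f)$.*

*Proof:* Suppose that a matrix $\boldsymbol\Lambda$ satisfies

$$|\langle\boldsymbol\Lambda,\mathbf V\rangle-c\,\varphi(f)|\le C\big(g(\mathbf V)+\sqrt{c\,g(\mathbf V)}\big)\quad\text{for all }\mathbf V\in\mathcal K.\tag{7}$$

Sum (7) over $\mathcal S$, and over $\mathcal S^*$, where $g=0$. Since $\sum_ic_i$ is bounded, (2) and the Cauchy–Schwarz inequality give (6) for this $\varphi$. If (6) holds for every $\varphi$, the decomposition is unique.

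Assume first that $\sigma\not\equiv0$. By (4) and Hermite interpolation, some $\mathbf q_{\boldsymbol\Lambda}$ matches $\varphi\mathbf q/\tau$ and its first $m_l-1$ derivatives at the $l$-th peak, for every $l$. Hence $|\mathbf q_{\boldsymbol\Lambda}-\varphi\mathbf q/\tau|\le C\sqrt\sigma$ on the circle, and

$$\langle\boldsymbol\Lambda,\mathbf V\rangle=\varphi(f)\big(c-g(\mathbf V)/\tau(f)\big)+\mathcal O\big(c\sqrt{\sigma(f)}\big).$$

As $c\,\sigma\le g$, this proves (7), and (i) follows.

Now assume $\sigma\equiv0$. Then (3) gives

$$\|\mathbf V-c\mathbf B(f)\|^2\le C\,c\,g(\mathbf V).\tag{8}$$

So (7) holds for every $\varphi$ in the space $\mathcal F$ of functions $f\mapsto\langle\boldsymbol\Lambda,\mathbf B(f)\rangle$. The Appendix shows that $\mathcal F=\rho\,\mathcal T_n$ for some $n$. Here $\rho$ is smooth and positive, and $\mathcal T_n$ is the space of real trigonometric polynomials of degree at most $n$.

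If $p\le n$, then $\rho\psi\in\mathcal F$, so $\sum_ic_i\psi(f_i)\le C\sqrt\Delta$. Given a smooth $\varphi$, choose $\varphi_0\in\mathcal F$ with the same values and first derivatives at all $\omega_k$. Then $|\varphi-\varphi_0|\le C\psi$, and (6) for $\varphi$ follows from (6) for $\varphi_0$. Thus (i) holds.

If $p>n$, no nonzero member of $\mathcal F$ has $p$ double zeros. A matrix orthogonal to all $\mathbf B_k,\mathbf B_k'$ is therefore orthogonal to every $\mathbf B(f)$, which proves the spanning statement. Consequently, the map $(C_k,\omega_k)_k\mapsto\sum_kC_k\mathbf B(\omega_k)$ is a submersion into a space of dimension $2n+1<2p$. Its level set has positive dimension and consists of solutions. Thus (ii) holds. ∎

The solution $\mathcal S^*$ is called *obstructed* if the decomposition is unique and two of its nonzero tuples share a flat peak.

**Lemma 3.** *Consider a sequence of non-optimal sets $\mathcal S\to\mathcal S^*$ in $\mathcal K^L$ and a sequence of positive numbers $t\to0$. Put $\eta=\sqrt{\Delta(\mathcal S)}$. Each of the following is impossible:*

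*(a) $D(\mathcal S)+D_t(\mathcal S)=o(t\eta^2)$;*

*(b) $D(\mathcal S)=o(t\eta^3)$;*

*(c) $D(\mathcal S)=o(t\eta^2)$, where $\mathcal S^*$ has no zero tuple and is not obstructed.*

*Proof:* Assume that one of them holds. In every case $D(\mathcal S)=o(t\eta^2)$. Refining is a global minimization, so no change of a single tuple lowers $h$ by more than $o(t\eta^2)$. In case (a), the same is true when one tuple is multiplied by $1-t$ and another is changed arbitrarily.

By (2), a change $\delta\mathbf X$ of the sum and a change $\delta g$ of the total slack alter $h$ by

$$\langle\mathbf E,\delta\mathbf X\rangle+\tfrac12\|\delta\mathbf X\|^2+\delta g,\tag{9}$$

where $\|\mathbf E\|=\mathcal O(\eta)$. For any of the changes just described, and any $\mathbf U=\mathcal O(\eta)$, it follows that

$$\delta\mathbf X=-t\mathbf U+o(t\eta),\quad \delta g\le-t\beta+o(t\eta^2)\quad\Longrightarrow\quad\langle\mathbf E,\mathbf U\rangle+\beta\le o(\eta^2).\tag{10}$$

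The proof applies (10) to enough changes to reach the contradiction $\eta^2=o(\eta^2)$.

*Step 1: Clusters and coordinates.* Assign arbitrary atoms to zero tuples, and pass to a subsequence on which every $(f_i,\mathbf u_i)$ converges. The *cluster* $I_k$ consists of the indices whose atom tends to $\mathbf B_k$. It is called flat if $\omega_k$ is flat. The remaining indices are *stray*. After a further extraction, each cluster has a fixed *leader* $\ell$ with the largest coefficient. This coefficient stays bounded away from zero.

Near $\omega_k$, let $\mathbf J(f)$ be a smoothly varying real-linear isometry from $\mathbb R^{2M-1}$ onto the real orthogonal complement of $\mathbf q(f)$. For small $\theta=(s,\xi)\in\mathbb R\times\mathbb R^{2M-1}$, set $f=\omega_k+s$ and

$$\mathbf u=\Big(1-\frac{|\xi|^2}{|\mathbf q|}\Big)\frac{\mathbf q}{|\mathbf q|}+\Big(\frac2{|\mathbf q|}-\frac{|\xi|^2}{|\mathbf q|^2}\Big)^{1/2}\mathbf J\xi,$$

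with $\mathbf q$ and $\mathbf J$ evaluated at $f$. Then $\mathbf A(\theta)=\mathbf a(f)\mathbf u^{\mathrm H}$ is a smooth chart for the atoms near $\mathbf B_k$, with $\mathbf A(s,0)=\mathbf B(\omega_k+s)$ and

$$g(c\mathbf A(\theta))=c\,G(\theta),\qquad G(\theta)=\sigma(\omega_k+s)+|\xi|^2.$$

The function $G$ is convex near $0$. Indeed, either $\sigma\equiv0$, or the peak has order $2m$ and $\sigma''(\omega_k+s)\ge\kappa s^{2m-2}$. Members of the cluster satisfy $\theta_i\to0$ and $c_i|\xi_i|^2\le\eta^2$. In a non-flat cluster, also $c_i|\theta_i|^2=\mathcal O(\eta^2)$.

*Step 2: Moving the leaders.* Changing $c_\ell$ by $\pm t\eta$ changes the slack by $\mathcal O(t\eta^3)$. In a flat cluster, changing $s_\ell$ by $\pm t\eta$ changes it by $\mathcal O(t\eta^{5/2})$. The latter is trivial if $\sigma\equiv0$. Otherwise $m\ge2$ and $s_\ell=\mathcal O(\eta^{1/m})$, so $\sigma'=\mathcal O(\eta^{2-1/m})$ along the move. Applying (10) with both signs yields

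$$\langle\mathbf E,\mathbf B_k\rangle=o(\eta)\ \text{ for all }k,\qquad\langle\mathbf E,\mathbf B_k'\rangle=o(\eta)\ \text{ for flat }k.\tag{11}$$

*Step 3: Non-unique decomposition.* Suppose Lemma 2(ii) holds, so that every cluster is flat. Let $\mathbf U_i=\mathbf V_i-c_i\mathbf B(f_i)$, which is $\mathcal O(\eta)$ by (8). The tuples of frequency $f_i$ form a vector space on which $g$ is convex, and $g(c_i\mathbf B(f_i))=0$. Replacing $\mathbf V_i$ by $\mathbf V_i-t\mathbf U_i$ therefore gives

$$\langle\mathbf E,\mathbf U_i\rangle+g(\mathbf V_i)\le o(\eta^2).$$

The matrix $\mathbf E-\sum_i\mathbf U_i$ is $\mathcal O(\eta)$ and lies in the span of the $\mathbf B_k,\mathbf B_k'$. By (11), its inner product with $\mathbf E$ is $o(\eta^2)$. Adding these estimates gives $\|\mathbf E\|^2+\sum_ig(\mathbf V_i)=o(\eta^2)$, which contradicts (2). From now on, Lemma 2(i) holds.

*Step 4: Reduction to second moments.* Apply (6) with $\varphi=\psi$. A stray tuple whose frequency does not tend to any $\omega_k$ then has $c_i=\mathcal O(\eta)$. Any other stray tuple has $c_i=\mathcal O(\eta^2)$ by (3). Next apply (6) to functions equal to $1$ or to $f-\omega_k$ near $\omega_k$, and to zero near the other $\omega_l$. Together these give

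$$\sum_{I_k}c_i-C_k=\mathcal O(\eta),\qquad\sum_{I_k}c_is_i=\mathcal O(\eta),\qquad W_k:=\sum_{I_k}c_is_i^2=\mathcal O(\eta).\tag{12}$$

For each $i$, apply (10) to the change in the following table.

| Index $i$ | Multiplied by $1-t$ | $\mathbf U_i$ | $\beta_i$ |
|---|---|---|---|
| stray | $c_i$ | $\mathbf V_i$ | $g(\mathbf V_i)$ |
| in a non-flat cluster | $\theta_i$ | $c_i\nabla\mathbf A(0)\theta_i$ | $g(\mathbf V_i)$ |
| in a flat cluster | $\xi_i$ | $c_i\partial_\xi\mathbf A(0)\xi_i$ | $c_i\lvert\xi_i\rvert^2$ |

In each row $\mathbf U_i=\mathcal O(\eta)$, and the slack falls by at least $t\beta_i$ by homogeneity or convexity. Hence $\langle\mathbf E,\mathbf U_i\rangle+\beta_i\le o(\eta^2)$. Taylor expansion gives

$$\mathbf E=\sum_i\mathbf U_i+\sum_k\Big(\sum_{I_k}c_i-C_k\Big)\mathbf B_k+\sum_{k\text{ flat}}\Big(\sum_{I_k}c_is_i\,\mathbf B_k'+\frac{W_k}2\mathbf B_k''\Big)+o(\eta).$$

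Take the inner product with $\mathbf E$ and use (11) and (12). With $b_k=\langle\mathbf E,\mathbf B_k''\rangle=\mathcal O(\eta)$, the result is

$$\|\mathbf E\|^2+\sum_i\beta_i\le\frac12\sum_{k\text{ flat}}b_kW_k+o(\eta^2).\tag{13}$$

With $T_k=\sum_{I_k}c_i\sigma(f_i)$, identity (2) reads

$$\eta^2=\frac12\|\mathbf E\|^2+\sum_i\beta_i+\sum_{k\text{ flat}}T_k.\tag{14}$$

*Step 5: Case (c).* Each flat cluster consists of its leader alone, so (12) gives $s_\ell=\mathcal O(\eta)$. Then $W_k=\mathcal O(\eta^2)$ and $T_k=\mathcal O(\eta^4)$, and (13) contradicts (14).

*Step 6: Case (b).* For $i$ in a flat cluster, multiply $s_i$ by $1-t\eta$. By (12) and convexity,

$$\delta\mathbf X=-t\eta\,c_is_i\,\partial_s\mathbf A(\theta_i)+\mathcal O(t^2\eta^3),\qquad\|\delta\mathbf X\|^2=\mathcal O(t^2\eta^3),\qquad\delta g\le-t\eta\,c_i\sigma(f_i).$$

The quantity (9) is at least $-o(t\eta^3)$. Dividing by $t\eta$ gives

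$$c_is_i\langle\mathbf E,\partial_s\mathbf A(\theta_i)\rangle+c_i\sigma(f_i)\le o(\eta^2).$$

Here $\partial_s\mathbf A(\theta_i)=\mathbf B_k'+s_i\mathbf B_k''+\mathcal O(|\xi_i|+s_i^2)$. Summing over the cluster and using (11) and (12) yields $b_kW_k+T_k\le o(\eta^2)$. Substituting this into (13) contradicts (14).

*Step 7: Case (a).* Let $j\ne\ell$ belong to a flat cluster. Multiply $\mathbf V_j$ by $1-t$, and replace the leader by $c'\mathbf A(\theta')$, where

$$c'=c_\ell+tc_j,\qquad c'\theta'=c_\ell\theta_\ell+tc_j\theta_j.$$

In the Taylor expansion about $\theta'$, the constant and linear terms cancel. With $d=\theta_j-\theta_\ell$,

$$\delta\mathbf X=-\frac{tc_jc_\ell}{2c'}\Big(\nabla^2\mathbf A(0)[d,d]+o(|d|^2)\Big)=-\frac t2c_j(s_j-s_\ell)^2\mathbf B_k''+o(t\eta).$$

The last equality uses $c_j\le c_\ell$, which gives $c_j(s_j-s_\ell)^2=\mathcal O(\eta)$ and $c_j|\xi_j-\xi_\ell|^2=\mathcal O(\eta^2)$.

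By convexity of $G$, the slack does not increase. More is true at a peak of finite order $2m$. Since $\sigma''\ge\kappa s^{2m-2}$ and $\inf_{x\in\mathbb R}\int_0^1(1-v)(v+x)^{2m-2}dv>0$, the value of $\sigma$ at $s_j$ exceeds its tangent line at $s'$ by at least $\kappa|s_j-s'|^{2m}$. Moreover $|s_j-s'|\ge|s_j-s_\ell|/2$. Thus $\delta g\le-\kappa tc_j|s_j-s_\ell|^{2m}$, and (10) gives

$$\tfrac12b_kc_j(s_j-s_\ell)^2+\kappa c_j|s_j-s_\ell|^{2m}\le o(\eta^2),\tag{15}$$

with the second term omitted if $\sigma\equiv0$.

By (12), the weighted mean $\bar s$ of the cluster is $\mathcal O(\eta)$. Therefore

$$0\le W_k\le\sum_{I_k}c_j(s_j-s_\ell)^2+\mathcal O(\eta^2).$$

This implies $b_kW_k\le o(\eta^2)$: it is immediate when $b_k\le0$, and follows from (15) otherwise. Now (13) gives $\|\mathbf E\|^2+\sum_i\beta_i=o(\eta^2)$, and in particular $b_k=o(\eta)$.

It remains to bound $T_k$, which is zero if $\sigma\equiv0$. Otherwise, (15) now shows that $c_j|s_j-s_\ell|^{2m}=o(\eta^2)$. Jensen's inequality gives $|s_\ell-\bar s|^{2m}=o(\eta^2)$, while $\bar s^{2m}=\mathcal O(\eta^4)$. Hence $T_k\le C\sum_{I_k}c_js_j^{2m}=o(\eta^2)$, which contradicts (14). ∎

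Greedy refining always selects a tuple that attains $D(\mathcal S)$. The next theorem identifies exactly which duplicates harm it.

**Theorem 1.** *Let $\mathcal S^*\in\mathcal K^L$ be a solution without zero tuples. The inequality $D\ge\kappa\Delta$ holds near $\mathcal S^*$ for some $\kappa>0$ if and only if $\mathcal S^*$ is not obstructed. In that case, greedy refining started near $\mathcal S^*$ converges linearly.*

*Proof:* If the inequality fails, there is a sequence $\mathcal S\to\mathcal S^*$ with $D=o(\eta^2)$. Let $t\to0$ so slowly that $D=o(t\eta^2)$. By Lemma 3(c), $\mathcal S^*$ is obstructed.

Now suppose the inequality holds. At $\mathcal S^*$, refining tuple $i$ minimizes $\frac12\|\mathbf V-\mathbf V_i^*\|^2+g(\mathbf V)$. The unique minimizer is $\mathbf V_i^*$, and the Hessian there is positive definite in the coordinates $(f,c\mathbf u)$. For $\mathcal S$ near $\mathcal S^*$, the old and refined tuples therefore lie in a coordinate ball on which the subproblem is uniformly strongly convex. So a refinement moves the tuple by at most $C\sqrt{\Delta(\mathcal S)}$.

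While greedy refining stays in the neighborhood, $\Delta$ decays geometrically. Its total path length from $\mathcal S_0$ is thus at most $C\sqrt{\Delta(\mathcal S_0)}$. For $\mathcal S_0$ close enough to $\mathcal S^*$, it never leaves the neighborhood and converges linearly to a solution.

Finally, suppose that $\mathcal S^*$ is also obstructed, with tuples $c_1\mathbf B(\omega)$ and $c_2\mathbf B(\omega)$ at a flat peak. Form $\mathcal S_0$ by replacing them with $c_1\mathbf B(\omega+s/c_1)$ and $c_2\mathbf B(\omega-s/c_2)$. Then $\Delta(\mathcal S_0)=\mathcal O(s^4)$, so some solution lies within $\mathcal O(s^2)$ of $\mathcal S_0$. By uniqueness, however, every solution is at distance at least $\kappa|s|$. This is a contradiction for small $s$. ∎

**Theorem 2.** *For every $\mathbf Y$ and $L$ there are $\kappa,\bar\Delta>0$ such that $D(\mathcal S)\ge\kappa\Delta(\mathcal S)^{3/2}$ whenever $\mathcal S\in\mathcal K^L$ and $\Delta(\mathcal S)\le\bar\Delta$. From any such set, $k$ greedy refinements leave a gap of $\mathcal O(k^{-2})$. Uniformly random refinements do so in expectation.*

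*Proof:* If the inequality fails, compactness gives a sequence tending to a solution with $D=o(\eta^3)$. Letting $t\to0$ slowly contradicts Lemma 3(b). The recursion $\Delta_{k+1}\le\Delta_k-\kappa\Delta_k^{3/2}$ then implies $\Delta_{k+1}^{-1/2}\ge\Delta_k^{-1/2}+\kappa/2$. For random refining, Jensen's inequality gives the same recursion for $\mathbb E\Delta_k$, with $\kappa/L$ in place of $\kappa$. ∎

## IV. A Linearly Convergent Coordinate Descent Method for AST

### A. Descent Steps and Algorithmic Design

The solver keeps $L\ge N$ tuples, some of which may be zero, and repeats the transferring operation. It has no step size or merging radius to tune.

> **Algorithm 1: Coordinate Descent with Transfers**
>
> **Input:** $\mathbf Y$, $\tau$, and any $\mathcal S_0\in\mathcal K^L$ with $L\ge N$, for example $N$ zero tuples.
>
> **For** $k=1,2,\dots$
> 1. Draw an ordered pair $i\ne j$ uniformly.
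> 2. With probability $1/3$ each, set $t=0$, set $t=1$, or draw $t$ uniformly from $[0,1]$.
> 3. Transfer the fraction $t$ from $j$ to $i$, and call the result $\mathcal S_k$.

Away from the solutions, duplicates cause a second difficulty: they occupy tuples that are needed elsewhere. With at least $N$ tuples, this is the only way for refining to get stuck.

**Lemma 4.** *Let $L\ge N$, and let $\bar{\mathcal S}\in\mathcal K^L$ be non-optimal with $D(\bar{\mathcal S})=0$. Then two of its nonzero tuples share an atom, and $\liminf_{\mathcal S\to\bar{\mathcal S}}D_1(\mathcal S)>0$.*

*Proof:* Let $\mathbf R$ be the residual of $\bar{\mathcal S}$. For every nonzero tuple, stationarity in $c_i\mathbf u_i$ and in $f_i$ gives

$$\mathbf q_{\mathbf R}(f_i)=\tau(f_i)\mathbf u_i,\qquad\operatorname{Re}\mathbf u_i^{\mathrm H}\mathbf q_{\mathbf R}'(f_i)=\tau'(f_i).\tag{16}$$

Hence $\tau^2-|\mathbf q_{\mathbf R}|^2$ has a double zero at $f_i$. By Lemma 1, this polynomial is negative somewhere. It is therefore nonzero and has at most $N-1$ double zeros. Moreover, refining a zero tuple would lower $h$, so all $L$ tuples are nonzero. Two of them, say $i$ and $j$, must share a frequency, and by (16) they share an atom.

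Since $\mathbf V_i$ is optimal in its subproblem, (5) shows that every unit-norm $\mathbf A\in\mathcal K$ satisfies

$$\langle\mathbf R+\mathbf V_i,\mathbf A\rangle-\lambda(\mathbf A)\le\|\mathbf V_i\|,$$

with equality at $\mathbf V_i/\|\mathbf V_i\|$. Also $\langle\mathbf V_j,\mathbf A\rangle\le\|\mathbf V_j\|$, with equality only at that point. Adding the two inequalities shows that $\mathbf V_i+\mathbf V_j$ is the unique conic projection of $\mathbf R+\mathbf V_i+\mathbf V_j$.

As $\mathcal S\to\bar{\mathcal S}$, deleting $j$ and refining $i$ therefore produces sets that tend to the merged set. The merged set has the same objective and residual as $\bar{\mathcal S}$. Refining the emptied tuple $j$ then lowers $h$ by an amount that tends to $\frac12\|\Pi(\mathbf R)\|^2>0$. ∎

**Theorem 3.** *For every $\mathbf Y$, every $L\ge N$ and every $\mathcal S_0\in\mathcal K^L$, there is $\gamma\in(0,1)$ such that Algorithm 1 satisfies*

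$$\mathbb E\,\Delta(\mathcal S_k)\le(1-\gamma)^k\Delta(\mathcal S_0)\qquad\text{for all }k\ge0.$$

*The bound still holds if other updates in $\mathcal K^L$ that do not increase $h$ are inserted between iterations.*

*Proof:* The first step is to find $\kappa>0$ and $t_0\in(0,1]$ such that

$$D_0(\mathcal S)+D_1(\mathcal S)+D_t(\mathcal S)\ge\kappa\,t\,\Delta(\mathcal S)\tag{17}$$

whenever $h(\mathcal S)\le h(\mathcal S_0)$ and $0<t\le t_0$.

If no such constants exist, there are non-optimal sets $\mathcal S$ in this sublevel set and numbers $t\to0$ for which the left side is $o(t\Delta(\mathcal S))$. A subsequence converges to some $\bar{\mathcal S}$. Since $D\le D_0$ and $D$ is continuous, $D(\bar{\mathcal S})=0$. Since $D_1(\mathcal S)\to0$, Lemma 4 shows that $\bar{\mathcal S}$ is a solution. This contradicts Lemma 3(a) and proves (17).

The iterates stay in the sublevel set, and each pair is drawn with probability at least $L^{-2}$. Given the current set $\mathcal S$, the expected decrease is therefore at least

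$$\frac1{3L^2}\int_0^1\big(D_0+D_1+D_t\big)(\mathcal S)\,dt\ \ge\ \frac{\kappa t_0^2}{6L^2}\,\Delta(\mathcal S).$$

Iterating this bound proves the theorem. ∎

**Remark 1.** Randomness is not essential. In round $k$, try every pair with $t\in\{0,1,2^{-\nu(k)}\}$ and keep the best result, where $2^{\nu(k)}$ is the largest power of two dividing $k$. Some fixed fraction $2^{-\nu}\le t_0$ recurs periodically, so (17) gives a deterministic linear rate.

### B. Implementation and Stopping Rule

An iteration consists of two conic projections and two evaluations of (1). For $\boldsymbol\Phi=\mathbf I$, a projection maximizes $|\mathbf q_{\mathbf Z}(f)|-\tau(f)$ over the circle. This is the search that [1] performs with an oversampled FFT and Newton's method. With $L=N$, the tuples and the residual occupy $\mathcal O(NM)$ numbers, and no linear system is solved.

The rescaled residual $\tilde{\mathbf R}=\mathbf R/\max\{1,\max_f|\mathbf q_{\mathbf R}|/\tau\}$ is dual feasible. Hence the computable quantity

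$$h(\mathcal S)-\langle\tilde{\mathbf R},\mathbf Y\rangle+\tfrac12\|\tilde{\mathbf R}\|^2\tag{18}$$

is an upper bound on $\Delta(\mathcal S)$. By (2), $\|\tilde{\mathbf R}-\mathbf R^*\|=\mathcal O(\sqrt\Delta)$, so (18) is $\mathcal O(\sqrt\Delta)$. Theorem 3 and Markov's inequality show that it falls below $\varepsilon$ after $\mathcal O(\log(1/\varepsilon))$ iterations in expectation. The denoised signal also converges linearly, by (2). When the decomposition is unique, so does the frequency error $\sum_ic_i\psi(f_i)$, by (6).

## V. Explicit Examples

Both examples use the classical setting, with $M=1$, $\boldsymbol\Phi=\mathbf I$ and constant $\tau$.

### A. An Open Set of Degenerate Inputs

Let $\mathbf y=(1,\alpha,\dots,\alpha^{N-1})^{\mathrm T}$ be a damped exponential, with $0<\alpha<1$ and $\tau<(1-\alpha)/(1+\alpha)$. This bound is the minimum of the Poisson kernel. The Hermitian Toeplitz matrix with first column $\mathbf y-\tau\mathbf e_1$ is therefore positive definite. By the Carathéodory–Fejér theorem, that column is a positive combination of vectors $\mathbf a(f)$. Lemma 1 gives $\mathbf R^*=\tau\mathbf e_1$, and hence $\sigma\equiv0$.

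The same argument applies to every nearby input, after a phase rotation makes its first entry positive. On this open set every frequency is a flat peak, so the rates in [6]–[10] do not apply, while Theorem 3 does. Furthermore, every solution writes a matrix of rank $N$ as $\sum_ic_i\mathbf a(f_i)\mathbf a(f_i)^{\mathrm H}$. The requirement $L\ge N$ is therefore necessary.

### B. A Duplicate That Slows Every Schedule

Let $N=2$, $\mathbf y=(2,1)^{\mathrm T}$ and $\tau=1$. The solution is the single atom $(1,1)^{\mathrm T}$. Start from the two tuples

$$(5/8,\ v_0)^{\mathrm T},\qquad(5/8,\ \bar v_0)^{\mathrm T},\qquad v_0=(4+3\cdot\mathrm{1j})/8.\tag{19}$$

Their residual is $(3/4,0)^{\mathrm T}$. They solve the same problem with threshold $3/4$, so (19) is a warm start along a solution path. The solver of [1] computes its steps with a slightly reduced threshold $1-\delta$, and the next theorem allows for this.

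**Theorem 4.** *Let $0\le\delta\le1/16$. Apply any $k\ge1$ refining or expanding operations with threshold $1-\delta$ to (19). The gap for threshold $1$ then satisfies*

$$\Delta\ge\frac1{800k^2}.$$

*For $\delta=0$, alternating refinement gives $\Delta\le9/(4k^2)$.*

*Proof:* For $Z_0>0$ and $Z_1\ne0$, the conic projection of $(Z_0,Z_1)^{\mathrm T}$ is $c\,(1,Z_1/|Z_1|)^{\mathrm T}$, with $c=(Z_0+|Z_1|-1+\delta)_+/2$. Suppose the fixed tuple is $(c_k,v_k)^{\mathrm T}$ with $c_k=|v_k|$. Put

$$m_k=|1-v_k|,\qquad d_k=c_k+m_k-1-\delta.$$

Refining the other tuple produces

$$c_{k+1}=m_k-\frac{d_k}2=1+\delta-c_k+\frac{d_k}2,\qquad v_{k+1}=\frac{c_{k+1}}{m_k}(1-v_k).\tag{20}$$

The following bounds justify (20) by induction. If $d_k\ge0$, then $|1-v_k-v_{k+1}|=d_k/2$, so $|m_{k+1}-c_k|\le d_k/2$. Thus

$$d_{k+1}=d_k/2+m_{k+1}-c_k\in[0,d_k],$$

starting from $d_0=1/4-\delta$. Next, $c_{k+2}-c_k=(d_{k+1}-d_k)/2$, with $c_0=5/8$ and $c_1=(1+\delta)/2$. It follows that $c_k\in[3/8,5/8]$ and $m_k\in[3/8,3/4]$.

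After a refinement, the residual has entries of moduli $1-\delta-d_k/2$ and $d_k/2$. Their sum is $1-\delta$, so expanding adds nothing. The same is true at the start. Refining one tuple twice in a row also changes nothing. Up to conjugation and idle steps, every schedule therefore follows (20).

Let $H_k=|\operatorname{Im}v_k|$. The bounds on $c_k$ and $m_k$ give $1/4\le\operatorname{Re}v_k\le5/8$, so

$$d_k+\delta=\frac{H_k^2}{c_k+\operatorname{Re}v_k}+\frac{H_k^2}{m_k+1-\operatorname{Re}v_k}\in[H_k^2,\,3H_k^2].$$

By (20), $H_{k+1}^{-2}=H_k^{-2}(1+x_k)^2$, where $x_k=d_k/(2c_{k+1})\le\min\{1/3,4H_k^2\}$. Hence $H_{k+1}^{-2}\le H_k^{-2}+10$. Since $H_0=3/8$, it follows that $H_{k-1}^{-2}\le10k$.

After $k$ steps of (20), the first entry of $\mathbf E$ is

$$c_{k-1}+c_k-1=\delta+\frac{d_{k-1}}2\ge\frac{H_{k-1}^2}2\ge\frac1{20k}.$$

The lower bound follows from (2). It also holds if all steps are idle, since the initial gap is $1/32$.

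For $\delta=0$, one has $2x_k\ge H_k^2$, so $H_{k-1}^{-2}\ge k$. Both slacks vanish, and $\Delta=d_{k-1}^2/4\le9/(4k^2)$. ∎

**Remark 2.** Theorem 4 shows that the exponents in Theorem 2 are sharp. It also applies to [1, Algorithm 1], for which $\delta=\varepsilon/(5+\varepsilon)$. Started from (19) with a small tolerance $\varepsilon$, that algorithm needs at least $(800\varepsilon)^{-1/2}$ iterations. At the tolerance $10^{-12}$ used in [1], this is more than 35,000 iterations for two samples.

## VI. Discussion and Future Works

The main limitation is that the constant $\gamma$ comes from a compactness argument. It depends on the data and on $N$, and no explicit bound is given. Theorem 3 thus settles the dependence on the accuracy for each input, but it does not establish a shorter running time than interior-point methods. Conic projections are treated as exact, as in the convergence theorem of [1], and no numerical experiments are reported.

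The slow example uses a warm start and a special input, at which the solution passes from one atom to two. Whether the solver of [1] can be equally slow from the empty set is not decided here. The rates in Theorems 1 and 2 are also not claimed for the cyclic order, although Theorem 4 covers every order.

Finally, the proofs rely on complete sampling in one dimension, through the root counts and the Appendix. Two-dimensional frequencies and compressive measurements would require different arguments.

## VII. Conclusion

This work characterized the effect of duplicated tuples on coordinate descent for AST. With at least $N$ tuples, every non-optimal fixed point of refining contains a duplicate. Near a solution, duplicates break the linear descent inequality exactly when they lie at a flat peak of a unique decomposition, and the worst-case rate is then $k^{-2}$. Shrinking one tuple before refining another removes both difficulties and gives linear convergence for every input.

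## Appendix: The Space $\mathcal F$ When $\sigma\equiv0$

This appendix proves the identity $\mathcal F=\rho\,\mathcal T_n$ used in Lemma 2. Since $|\mathbf q|=\tau$, the space $\tau\mathcal F$ consists of the functions $\operatorname{Re}(\mathbf q^{\mathrm H}\mathbf P)$, where $\mathbf P$ is any vector polynomial of degree at most $N-1$. Let $\mathcal G$ be its complex span.

Let $p_1,\dots,p_{2M}$ list the entries $q_m$ of $\mathbf q$ and the polynomials that equal $z^{N-1}\overline{q_m}$ on the unit circle. Then

$$z^{N-1}\mathcal G=\Big\{\sum_lp_lP_l:\ \deg P_l\le N-1\Big\}.\tag{21}$$

Order the list so that $p_1$ has the largest degree $d\le N-1$, and let $\Gamma$ be its greatest common divisor.

The space (21) consists exactly of the multiples of $\Gamma$ of degree at most $d+N-1$. One inclusion is clear. For the other, Bézout's identity writes any such multiple as $\sum_lp_lP_l$ with unrestricted degrees. Reduce $P_2,\dots,P_{2M}$ modulo $p_1$ and absorb the quotients into $P_1$. The reduced polynomials have degree less than $d$, and

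$$\deg(p_1P_1)\le\max\{d+N-1,\ 2d-1\}=d+N-1.$$

Hence $\deg P_1\le N-1$ as well.

The polynomial $\Gamma$ has no zero on the unit circle, because $|\mathbf q|>0$ there. By the construction of the list, its nonzero roots come in pairs $\alpha,1/\bar\alpha$ of equal multiplicity. On the circle,

$$(z-\alpha)(z-1/\bar\alpha)=-\frac z{\bar\alpha}\,|z-\alpha|^2.$$

Thus $\Gamma$ is the product of a constant, a power of $z$, and a smooth positive function $\rho_0$. It follows that $\mathcal G/\rho_0$ is spanned by consecutive powers of $z$. This space is closed under conjugation, so the powers run from $-n$ to $n$ for some $n$. Taking real-valued members gives $\mathcal F=(\rho_0/\tau)\,\mathcal T_n$. ∎
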